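# Sharp Smoothed Complexity of First-Order Methods up to the Square Wishart Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortild and Cartis showed that Gradient Descent needs $\mathcal O_d((1+L/\sigma^2)\log(1/\varepsilon))$ expected iterations on a smooth convex function perturbed by a Wishart quadratic of aspect ratio $d<1$. Their constant diverges as $d\to1$. We prove a bound that contains theirs, has only absolute constants, and stays dimension-free at $d=1$ whenever the squared distance to a minimizer, multiplied by $\sigma^2$, is at most a fixed multiple of the initial gap. Accelerated gradient and Conjugate Gradient satisfy accelerated versions of the bound. Lower bounds match these results jointly in all parameters. The main ingredient is an estimate, valid for an arbitrary smooth convex function, on the angle between the perturbed minimizer and its image under the Wishart matrix. For nonconvex radially monotone functions, we also reduce the dependence on $L/\sigma^2$ from quadratic to linear, up to a necessary logarithm.

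## 1 Introduction

The oracle complexity $\mathbb K^\varepsilon(h)$ of a first-order method counts the gradient evaluations it needs to solve the instance $h$ to accuracy $\varepsilon\in(0,1)$. We use relative function value accuracy throughout:
$$
\mathbb K^\varepsilon(h)=\min\{k\ge0:\ h(x_k)-\inf h\le\varepsilon\,(h(x_0)-\inf h)\}.
$$
Three ways of aggregating this count over instances are relevant here.

**Worst-Case Complexity.** On $\mu$-strongly convex, $L$-smooth functions, Gradient Descent needs $\mathcal O((L/\mu)\log(1/\varepsilon))$ iterations, and acceleration replaces $L/\mu$ by its square root (Nesterov, 2018). These bounds are governed by the flattest direction, however little of the gap that direction carries.

**Average-Case Complexity.** For random quadratics, the spectral density can be used in place of the smallest eigenvalue. This gives dimension-free sublinear rates even for square Wishart Hessians (Pedregosa and Scieur, 2020; Cunha et al., 2022; Paquette et al., 2023). Such analyses rely on the iterates being polynomials in a random matrix, so they do not cover general convex functions.

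**Smoothed Complexity.** Following Spielman and Teng (2004), one lets an adversary choose the instance and then perturbs it at random. Menon and Trogdon (2016) obtained dimension-dependent bounds of this kind for Conjugate Gradient. For general linear systems solved to small forward error, dimension dependence is unavoidable (Dereziński et al., 2026).

The closest work to ours is Cortild and Cartis (2026). They consider
$$
f_W(x)=f(x)+\frac{\sigma^2}{2}(x-\tilde x)^TW(x-\tilde x),\qquad W=\frac1mGG^T, \tag{1}
$$
where $G$ is an $n\times m$ standard Gaussian matrix with $n/m\le d<1$. Over the class $\mathcal F_0^L$ of convex, $L$-smooth, bounded-below functions, they prove for large $n$ that
$$
\sup_{f\in\mathcal F_0^L}\mathbb E\,\mathbb K^\varepsilon_{\rm GD}(f_W)\le1+\mathcal O_d\Big((1+\sigma^{-2}L)\log\frac1\varepsilon\Big), \tag{2}
$$
with a constant of order $(1-d)^{-2}$. Their proof applies the worst-case bound to each $W$ and averages the condition number; see also Sarkar et al. (2026). They observe that the dependence on $d$ is pessimistic in experiments, and they list the reliance on worst-case results as their first open issue.

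### 1.1 Contribution and Motivation

For $1\le\beta<\infty$, let $\mathcal F_0^L(\beta)$ consist of those $f\in\mathcal F_0^L$ that have a minimizer $x_*$ with
$$
\sigma^2|x_0-x_*|^2\le\beta\,(f(x_0)-\min f), \tag{3}
$$
and let $\mathcal F_0^L(\infty)=\mathcal F_0^L$. Condition (3) involves only the two points $x_0$ and $x_*$, and imposes no curvature near the solution. Set
$$
\kappa=1+\frac{L}{\sigma^2},\qquad \delta=1-\frac nm,\qquad \eta=\varepsilon\max\Big\{\frac1\beta,\ \delta\Big\}. \tag{4}
$$
The upper bounds below hold for all $n\ge2$, $m\ge n+100$, and all $x_0,\tilde x$.

- **Gradient Descent (Section 3.1).** Our main result is
$$
\sup_{f\in\mathcal F_0^L(\beta)}\mathbb E\,\mathbb K^\varepsilon_{\rm GD}(f_W)\le C\,\kappa\,\frac{\log(2+\delta/\eta)}{(\delta+\eta)^2}.
$$
For $\beta=\infty$ and $\varepsilon\le1/2$, this is (2). For finite $\beta$, it is at most $C\kappa\beta^2/\varepsilon^2$, uniformly in the dimension and the aspect ratio. By comparison, the condition number $L_\sigma/\mu_\sigma$ used in (2) is of order $\kappa n^2$ when $m=n+100$.
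- **Acceleration (Section 3.2).** A restarted Nesterov method, and Conjugate Gradient on quadratics, need at most $C\sqrt\kappa\,\log(2+\delta/\eta)/(\delta+\eta)$ expected iterations.
- **Optimality (Section 3.3).** Both bounds are attained up to absolute constants. The second lower bound applies to every method whose iterates lie in the span of past gradients.
- **Radial monotonicity (Section 3.4).** On this nonconvex class, Cortild and Cartis obtain $\mathcal O_d(\kappa^2\log(1/\varepsilon))$. We show that the correct order is $\kappa\log(\kappa/\varepsilon)$.

**Motivation.** The bound of Cortild and Cartis on the bias caused by (1) has mean $\frac{\sigma^2}{2}|x_*-\tilde x|^2$. When $x_0=\tilde x$, condition (3) with $\beta=2$ therefore says that this bound does not exceed the initial gap. This is the regime in which their guarantee for $f_W$ is informative about $f$. Moreover, every $f\in\mathcal F_0^L$ with a minimizer satisfies (3) with $\beta=1$ once $\sigma$ is small.

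**Notation.** We write $|u|$ for the Euclidean norm, $|u|_W^2=u^TWu$, and $P_x$ for the orthogonal projector onto $x^\perp$. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We set $\log_+=\max\{0,\log\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Random Matrix Theory Preliminaries

We assume from now on that $n\ge2$ and $m\ge n+100$. The number $100$ has not been optimized.

**Lemma 1 (Moment Bounds).** We have $\|\lambda_{\max}(W)\|_4\le C$ and $\|\lambda_{\min}(W)^{-1}\|_4\le C\delta^{-2}$. If $Z\sim\chi^2_j$ with $j\ge100$, then $\|j/Z\|_{24}\le C$.

*Proof.* For the first two claims, integrate the tail bounds
$$
\mathbb P\big(s_{\max}(G)\ge\sqrt m+\sqrt n+t\big)\le e^{-t^2/2},\qquad
\mathbb P\Big(\frac1{s_{\min}(G)}\ge\frac{e\sqrt m\,t}{m-n+1}\Big)\le t^{-(m-n+1)},
$$
valid for $t\ge1$ (Davidson and Szarek, 2001; Halko et al., 2011, Proposition 10.4). The last claim follows from $\mathbb EZ^{-p}=\prod_{i=1}^p(j-2i)^{-1}$. ∎

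The next theorem is our main probabilistic tool. It describes $W$ at the perturbed minimizer, a point that depends nonlinearly on $W$.

**Theorem 2 (Angle at the Perturbed Minimizer).** Let $g$ be a fixed $\lambda$-strongly convex function with Lipschitz gradient, where $0<\lambda\le1$ and $\nabla g(0)\ne0$. Fix $y\in\mathbb R^n$, let $x$ minimize $g+\frac12|\cdot|_W^2$, and define
$$
\Theta=\frac{|x|^2\,|Wx|^2}{|x|_W^4},\qquad
\Xi=\frac{|Wx|^2}{|x|_W^2}\cdot\frac{|P_xy|^2}{|y-x|_W^2},
$$
with $\Xi=0$ if $x=y$. Then
$$
\|\Theta\|_{12}\le\frac{C}{\delta+\sqrt\lambda}\qquad\text{and}\qquad\|\Xi\|_{12}\le C.
$$

Here $\Theta$ is the squared secant of the angle between $x$ and $Wx$. Over arbitrary vectors $x$, it can be of order $\delta^{-2}$. For linear $g$, its exact law goes back to Reed et al. (1974).

The proof is in Appendix A.1. It combines a Kac–Rice formula (Azaïs and Wschebor, 2009) with the determinant expansion used in volume sampling (Dereziński et al., 2019). The expansion introduces an integer that plays the role of the degrees of freedom of a penalized regression. Our inequalities for this integer are one-sided, nonasymptotic relatives of the approximate identities of Bellec (2023) and Bellec and Zhang (2023).

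## 3 Smoothed Analysis Results

The function $f$, the points $x_0,\tilde x$ and the scale $\sigma$ are fixed before $W$ is drawn. For $f\in\mathcal F_0^L$, the function $f_W$ is $\mu_\sigma$-strongly convex and $L_\sigma$-smooth, where
$$
\mu_\sigma=\sigma^2\lambda_{\min}(W),\qquad L_\sigma=L+\sigma^2\lambda_{\max}(W),\qquad \kappa_\sigma=L_\sigma/\mu_\sigma .
$$
In all proofs we divide by $\sigma^2$ and translate, so that $\sigma=1$ and $\tilde x=0$. Lemma 1 then gives
$$
\|L_\sigma\|_4\le C\kappa,\qquad \|\kappa_\sigma\|_2\le C\kappa\delta^{-2}. \tag{5}
$$
We put $D=|x_0|$ and $\chi=|x_0|_W^2/D^2$, so that $m\chi\sim\chi^2_m$. If $D=0$, we set $\chi=1$.

Our bounds go through the *proximal gap*
$$
\Psi(\lambda)=\frac{\min_z\big\{f_W(z)+\frac{\lambda\sigma^2}{2}|z-x_0|^2\big\}-\min f_W}{f_W(x_0)-\min f_W},\qquad\lambda\ge0 .
$$
If the denominator vanishes, all iteration counts are zero and we set $\Psi=0$. The function $\Psi$ is continuous, concave and nondecreasing, with $\Psi(0)=0$ and $\Psi\le1$.

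**Theorem 3 (Smoothed Proximal Gap).** If $1\le\beta<\infty$ and $f\in\mathcal F_0^L(\beta)$, then $\|\Psi(\lambda)\|_4\le C\beta\sqrt\lambda$ for every $\lambda>0$.

*Proof.* Since $\Psi\le1$, we may assume $\lambda\le1$. Let $g=f+\frac\lambda2|\cdot-x_0|^2$, let $x$ minimize $g_W=g+\frac12|\cdot|_W^2$, and put
$$
u=x_0-x,\qquad \Gamma=g_W(x_0)-g_W(x),\qquad U_\lambda=|u|^2/\Gamma ,
$$
with $U_\lambda=0$ if $u=0$. The derivative of $\min g_W$ in $\lambda$ is $\frac12|u|^2$, and $\Gamma\le f_W(x_0)-\min f_W$. Hence $\Psi(\lambda)\le\frac12\int_0^\lambda U_t\,dt$. By Minkowski's inequality, it suffices to prove
$$
\|U_\lambda\|_4\le C\beta/\sqrt\lambda . \tag{6}
$$
Note that $|u|_W^2\le2\Gamma$. If $\nabla g(0)=0$, then $x=0$ and $U_\lambda\le2/\chi$, so (6) follows from Lemma 1. Assume therefore that $\nabla g(0)\neq0$, and let $\Theta,\Xi$ be as in Theorem 2 with $y=x_0$.

Let $z$ minimize $g$, and put $R=|z-x_0|$ and $\Delta=g(x_0)-g(z)$. We claim that
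$$
R^2\le2\beta\Delta . \tag{7}
$$
If $\lambda\beta\ge1$, this follows from $\Delta\ge\lambda R^2/2$. Otherwise, $g(z)\le g(x_*)$ gives $R\le|x_*-x_0|$, and (3) gives $\Delta\ge g(x_0)-g(x_*)\ge(1/\beta-\lambda/2)|x_*-x_0|^2$. These two facts imply (7).

Write $v=Wx=-\nabla g(x)$ and $a=x^Tv>0$. Then $|x|=\sqrt\Theta\,a/|v|$ and
$$
\Gamma=g(x_0)-g(x)+v^Tu+\tfrac12|u|_W^2 .
$$
By convexity, $g(x)\ge g(z)\ge g(x)-v^T(z-x)$. This yields
$$
a\le v^Tz\le(R+D)|v|\qquad\text{and}\qquad \Delta\le\Gamma+R|v| . \tag{8}
$$
We distinguish two cases.

- **Case $a\le8\Gamma$.** Here $|x_0|_W\le\sqrt a+|u|_W\le\sqrt{18\Gamma}$, so $D^2\le18\Gamma/\chi$. If $\Delta\le2\Gamma$, then (7) and (8) give $a/|v|\le2\sqrt{\beta\Gamma}+D$. If $\Delta>2\Gamma$, then $R|v|\ge\Delta/2$ by (8), and so $a/|v|\le16R\Gamma/\Delta\le16\sqrt{\beta\Gamma}$. In both situations,
$$
|u|\le D+|x|\le C\sqrt{\Theta\,(\beta+1/\chi)\,\Gamma}.
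$$

- **Case $a>8\Gamma$.** Here $|u|_W\le\sqrt a/2$, so $|v^Tu|\le\sqrt a\,|u|_W\le a/2$. Hence $D|v|\ge v^Tx_0\ge a/2$ and $\chi D^2=|x_0|_W^2\le9a/4$. Together these give $|v|^2/a\ge\chi/9$. Decompose $u=tx+P_xx_0$, so that $ta=v^Tu-v^TP_xx_0$. Using $\Theta\ge1$ and the definition of $\Xi$,
$$
|u|\le\sqrt\Theta\Big(\frac{|v^Tu|}{|v|}+2|P_xx_0|\Big)
\le\sqrt\Theta\,(1+2\sqrt\Xi)\frac{\sqrt a}{|v|}|u|_W
\le C\sqrt{\Theta\,(1+\Xi)\,\Gamma/\chi}.
$$

In either case, $U_\lambda\le C\,\Theta\,\big(\beta+(1+\Xi)/\chi\big)$. Hölder's inequality, Theorem 2 and Lemma 1 now give (6). ∎

**Remark.** No argument that takes the worst $f$ for each $W$ can prove Theorem 3. Take $\sigma=1$ and $x_0=\tilde x=0$, and suppose $\mu=\lambda_{\min}(W)\le1\le\lambda_{\max}(W)$, with unit eigenvectors $e_{\min},e_{\max}$. For $w=\sqrt\mu\,e_{\min}+\sqrt{1-\mu}\,e_{\max}$, the function $f(x)=\frac12(w^Tx-1)^2$ satisfies (3) with $\beta=2$. The proximal minimum equals $\frac12(1+w^T(W+\lambda I)^{-1}w)^{-1}$. It follows that $\Psi(\mu)\ge1/18$, however small $\mu$ is.

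### 3.1 Gradient Descent

For an $L$-smooth function $h$, Gradient Descent iterates
$$
x_{k+1}=x_k-\tfrac1L\nabla h(x_k). \tag{GD}
$$
On $f_W$ the step-size is $1/L_\sigma$, as in Cortild and Cartis (2026). We need two classical estimates.

**Theorem 4 (Worst-Case Bounds for (GD)).** Let $h$ be $\mu$-strongly convex and $L$-smooth. Each step of (GD) multiplies $h(x_k)-\min h$ by at most $1-\mu/L$. Moreover,
$$
h(x_k)\le h(z)+\frac{L}{2k}|z-x_0|^2\qquad\text{for all }z\in\mathbb R^n,\ k\ge1 .
$$

*Proof.* Let $y^+=y-\nabla h(y)/L$, so that $h(y^+)\le h(y)-|\nabla h(y)|^2/(2L)$. The first claim follows from $|\nabla h(y)|^2\ge2\mu(h(y)-\min h)$. By convexity, we also have
$$
h(y^+)\le h(w)+\tfrac L2\big(|w-y|^2-|w-y^+|^2\big)\qquad\text{for all }w. \tag{9}
$$
Summing (9) along the iterates with $w=z$, and using that $h(x_k)$ is nonincreasing, gives the second claim. ∎

We can now prove the main result.

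**Theorem 5 (Smoothed Complexity for (GD)).** Let $0<\sigma,L<\infty$, $\varepsilon\in(0,1)$ and $\beta\in[1,\infty]$. With $\kappa,\delta,\eta$ as in (4),
$$
\sup_{f\in\mathcal F_0^L(\beta)}\mathbb E\,\mathbb K^\varepsilon_{\rm GD}(f_W)\le C\,\kappa\,\frac{\log(2+\delta/\eta)}{(\delta+\eta)^2}.
$$

*Proof.* By Theorem 4, the relative gap after $k$ steps is at most $\Psi(L_\sigma/k)$. We treat two regimes.

- **Polynomial Regime ($\eta\ge\delta$).** Since $\varepsilon<1$, here $\eta=\varepsilon/\beta$. Let $T=\inf\{t>0:\Psi(1/t)\le\varepsilon\}$, so that $\mathbb K^\varepsilon_{\rm GD}(f_W)\le1+L_\sigma T$. By Theorem 3 and Markov's inequality,
$$
\mathbb P(T>t)\le\mathbb P(\Psi(1/t)>\varepsilon)\le C\eta^{-4}t^{-2}.
$$
Thus $\|T\|_{4/3}\le C\eta^{-2}$, and Hölder's inequality with (5) gives
$$
\mathbb E[L_\sigma T]\le C\kappa\eta^{-2}. \tag{10}
$$

- **Linear Regime ($\eta<\delta$).** After $\lceil L_\sigma/\delta^2\rceil$ steps, the relative gap is at most $\Psi(\delta^2)$. Using the linear rate from that point on,
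$$
\mathbb K^\varepsilon_{\rm GD}(f_W)\le2+L_\sigma\delta^{-2}+\kappa_\sigma\Lambda,\qquad \Lambda=\log_+\big(\Psi(\delta^2)/\varepsilon\big).
$$
Theorem 3 and the bound $\Psi\le1$ give $\|\Psi(\delta^2)\|_4\le C\min\{1,\beta\delta\}=C\varepsilon\delta/\eta$. Since $\Lambda\le\log(\delta/\eta)+\eta\Psi(\delta^2)/(\varepsilon\delta)$, we obtain
$$
\|\Lambda\|_2\le C\log(2+\delta/\eta). \tag{11}
$$
Cauchy–Schwarz and (5) complete the proof. ∎

**Discussion.** For fixed $\beta$, the bound has order $\kappa/\varepsilon^2$ down to accuracy $\varepsilon\approx\delta$, and order $\kappa\delta^{-2}\log(2+\delta/\varepsilon)$ beyond it. The smallest eigenvalue of $W$ thus matters only after all but an $\mathcal O(\beta\delta)$ fraction of the gap has been removed. For fixed $d<1$ and $\varepsilon\to0$, the order agrees with (2), as it must by Theorem 8.

### 3.2 Nesterov Acceleration and Conjugate Gradient

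We use the variable-momentum method of Nesterov (1983), written as in Tseng (2008). Starting from $z_0=x_0$ and $t_0=1$, it iterates
$$
y_k=(1-t_k)x_k+t_kz_k,\qquad x_{k+1}=y_k-\frac{\nabla h(y_k)}{L},\qquad z_{k+1}=z_k-\frac{\nabla h(y_k)}{t_kL}, \tag{RNAG}
$$
where $t_{k+1}>0$ solves $(1-t_{k+1})/t_{k+1}^2=1/t_k^2$. It is restarted from the current $x_k$ every $M=\lceil4\sqrt{L/\mu}\,\rceil$ steps. It needs the same parameters $L,\mu$ as the constant-momentum method studied by Cortild and Cartis.

**Theorem 6 (Worst-Case Bounds for (RNAG)).** Let $h$ be $\mu$-strongly convex and $L$-smooth. Then $h(x_k)\le h(z)+2L|z-x_0|^2/k^2$ for all $z$ and $1\le k\le M$. Each period of $M$ steps divides the gap by at least $4$.

*Proof.* Apply (9) with $y=y_k$ and $w=(1-t_k)x_k+t_kz$. By convexity,
$$
h(x_{k+1})-h(z)\le(1-t_k)\big(h(x_k)-h(z)\big)+\tfrac{Lt_k^2}{2}\big(|z-z_k|^2-|z-z_{k+1}|^2\big).
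$$
Divide by $t_k^2$, sum, and use $t_k\le2/(k+2)$. For the second claim, let $z$ be the minimizer and use $|z-x_0|^2\le2(h(x_0)-\min h)/\mu$. ∎

**Theorem 7 (Smoothed Complexity for (RNAG) and Conjugate Gradient).** Under the assumptions of Theorem 5,
$$
\sup_{f\in\mathcal F_0^L(\beta)}\mathbb E\,\mathbb K^\varepsilon_{\rm RNAG}(f_W)\le C\sqrt\kappa\,\frac{\log(2+\delta/\eta)}{\delta+\eta}.
$$
Conjugate Gradient satisfies the same bound over the quadratics in $\mathcal F_0^L(\beta)$.

*Proof.* For $1\le k\le M$, the relative gap is at most $\Psi(4L_\sigma/k^2)$. The same holds at every multiple $k=iM$. Indeed, concavity of $\Psi$ and $i^2\le4^{i-1}$ give
$$
4^{1-i}\,\Psi(4L_\sigma/M^2)\le\Psi\big(4L_\sigma/(iM)^2\big).
$$
With $T$ and $\Lambda$ from the proof of Theorem 5, we therefore have both
$$
\mathbb K^\varepsilon_{\rm RNAG}(f_W)\le2+4\sqrt{L_\sigma T}
\qquad\text{and}\qquad
\mathbb K^\varepsilon_{\rm RNAG}(f_W)\le\frac{2\sqrt{L_\sigma}}{\delta}+M(2+\Lambda).
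$$
If $\eta\ge\delta$, use the first bound with (10) and Jensen's inequality. If $\eta<\delta$, use the second with $M\le5\sqrt{\kappa_\sigma}$, (5) and (11).

On a quadratic, the $k$-th Conjugate Gradient iterate minimizes $f_W$ over an affine Krylov space that contains the $k$-th iterate of (RNAG). This proves the last claim. ∎

**Discussion.** For finite $\beta$, both methods need $\mathcal O(\sqrt\kappa\,\beta/\varepsilon)$ expected iterations uniformly in the aspect ratio. Neither method needs to know $\beta$ or $\varepsilon$.

### 3.3 Matching Lower Bounds

A *span method* is one whose iterate and next query point, after $k$ gradient evaluations, lie in $x_0$ plus the span of those $k$ gradients. Its coefficients may depend on $f$ and $W$ in any way. All the methods above are span methods. The following theorem is proved in Appendix A.2.

**Theorem 8 (Lower Bounds).** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $n,m\to\infty$ with $n/m\to d\in[\frac12,1]$, and use $\delta=1-d$ in (4). Fix $L\ge2\sigma^2$, $\beta\in[2,\infty]$ and $0<\varepsilon\le\varepsilon_0$ such that $\eta>0$, and let $x_0=\tilde x$. Then there are quadratics $f\in\mathcal F_0^L(\beta)$, one for each $n$, such that with probability tending to one,
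$$
\mathbb K^\varepsilon_{\rm GD}(f_W)\ge c\,\kappa\,\frac{\log(2+\delta/\eta)}{(\delta+\eta)^2},
$$
and every span method satisfies
$$
\mathbb K^\varepsilon(f_W)\ge c\,\sqrt\kappa\,\frac{\log(2+\delta/\eta)}{\delta+\eta}.
$$

**Discussion.** In this range, Theorems 5 and 7 are sharp simultaneously in $L/\sigma^2$, $d$, $\beta$ and $\varepsilon$. Taking $\beta=\infty$ shows that the factor $(1-d)^{-2}$ in (2) cannot be reduced over the whole class $\mathcal F_0^L$. A parameter such as $\beta$ is therefore necessary in any bound that remains finite as $d\to1$.

### 3.4 Gradient Descent under Radial Monotonicity

Following Cortild and Cartis (2026), let $\mathcal F^L_{\rm rad}(\tilde x)$ be the class of $L$-smooth, possibly nonconvex functions that are minimized at $\tilde x$ and satisfy $(x-\tilde x)^T\nabla f(x)\ge0$ for all $x$.

**Theorem 9 (Smoothed Complexity of (GD) under Radial Monotonicity).** For $0<\sigma,L<\infty$ and $\varepsilon\in(0,1)$,
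$$
\sup_{f\in\mathcal F^L_{\rm rad}(\tilde x)}\mathbb E\,\mathbb K^\varepsilon_{\rm GD}(f_W)\le C\,\frac{\kappa}{\delta^2}\log\frac{2\kappa}{\varepsilon}.
$$
If $x_0\ne\tilde x$, $L\ge16\sigma^2$ and $\varepsilon\le1/6$, the supremum is at least $c\,\kappa\log(\kappa/\varepsilon)$.

*Proof.* We use the potential familiar from the convex case,
$$
V_k=f_W(x_k)-f_W(0)+\tfrac{L_\sigma}{2}|x_k|^2\le L_\sigma|x_k|^2 .
$$
Write $g_k=\nabla f_W(x_k)$. In one step, $f_W$ decreases by at least $|g_k|^2/(2L_\sigma)$, while the last term of $V_k$ changes by $|g_k|^2/(2L_\sigma)-x_k^Tg_k$. Since $x_k^Tg_k\ge\mu_\sigma|x_k|^2$,
$$
V_{k+1}\le V_k-\mu_\sigma|x_k|^2\le(1-1/\kappa_\sigma)V_k .
$$
The initial gap is at least $\chi D^2/2$, so
$$
\mathbb K^\varepsilon_{\rm GD}(f_W)\le1+\kappa_\sigma\log\frac{2L_\sigma}{\chi\varepsilon}\le1+\kappa_\sigma\Big(\log\frac{2\kappa}{\varepsilon}+\frac{L_\sigma}{\kappa\chi}\Big).
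$$
The upper bound follows from Hölder's inequality, (5) and Lemma 1.

For the lower bound, work on the event $\lambda_{\max}(W)\le9$, which has probability at least $1-e^{-m/2}$. On this event, all eigenvalues of $I-W/L_\sigma$ are at least $e^{-9/L}$. The instance $f=0$ therefore needs at least $\frac L{18}\log\frac1\varepsilon$ steps.

Next let $r=D/\sqrt L$ and $f(x)=\psi(|x|)$, where $\psi(0)=0$ and $\psi'(s)=L\min\{s,(2r-s)_+\}$. This function belongs to $\mathcal F^L_{\rm rad}(0)$ and equals $D^2$ for $|x|\ge2r$. While $|x_k|\ge2r$, the relative gap is at least $2/11>\varepsilon$ and $|x_{k+1}|\ge e^{-9/L}|x_k|$. This instance needs at least $\frac L{18}\log\frac L4$ steps. The larger of the two counts gives the claim. ∎

**Discussion.** The bound of Cortild and Cartis has order $\kappa^2\delta^{-4}\log(1/\varepsilon)$, because it passes through gradient domination. If the gradient is only assumed to grow at most linearly away from the minimizer, a squared condition number is unavoidable (Guille-Escuret et al., 2022). A Lipschitz gradient supplies the descent inequality that removes the square.

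## 4 Conclusion

We have determined, up to absolute constants, the smoothed complexity of Gradient Descent and of the best span methods under Wishart perturbations, including the limit $n/m\to1$. The improvement over condition-number bounds comes from the independence of $f$ and $W$. A convex function chosen in advance and satisfying (3) can leave only a small part of its gap to the nearly flat directions of the perturbation.

**Outlook.** The accelerated lower bound is restricted to span methods, and we have not proved it for arbitrary first-order algorithms. We do not know the optimal dependence on $\delta$ in Theorem 9. It also remains to find the sharp dependence on the aspect ratio for Newton and Gauss–Newton methods.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Mollifying $g$ preserves strong convexity and approximates $\nabla g$ uniformly, so the minimizers converge for each $W\succ0$. By Fatou's lemma, we may assume that $g$ is $C^2$ with bounded Hessian. Put $F=mg$. For $S\succ0$, let $x(S)\neq0$ be the solution of $\nabla F(x)+Sx=0$. The minimizer in the theorem is $x(GG^T)$.

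We compute the law of $x(S)$ for $S=sG_lG_l^T$, where $s>0$ and $G_l$ is an $n\times l$ standard Gaussian matrix with $l\ge n$. We then compare different values of $l$ and $s$.

**Step 1: Conditioning on $Sx$.** Fix $x\ne0$. Rotate $\mathbb R^l$ so that $G_l^Tx$ points along the first axis. Since $P_xG_l$ is independent of $G_l^Tx$, this gives
$$
S=s\,ww^T+s\,Y^TY,\qquad w=\sqrt Z\,\frac{x}{|x|}+\xi .
$$
Here $Z\sim\chi_l^2$, the vector $\xi$ and the $l-1$ rows of $Y$ have law $\mathcal N(0,P_x)$, and all of these are independent. The vector $v=Sx=s|x|\sqrt Z\,w$ is independent of $Y$ and satisfies $s\,ww^T=vv^T/x^Tv$. Multiplying the density of its component along $x$ by the conditional Gaussian density of $P_xv$, we find that $v$ has density
$$
p_{l,s}(x,v)=\frac{c_l\,\rho^{(l-n-1)/2}\,e^{-\zeta/(2s)}}{(2\pi)^{(n-1)/2}\,|x|^n\,s^{(l+n-1)/2}}\qquad\text{on }\{x^Tv>0\},
$$
where
$$
\rho=\frac{x^Tv}{|x|^2},\qquad \zeta=\frac{|v|^2}{x^Tv},\qquad c_l=\frac{2^{-l/2}}{\Gamma(l/2)} .
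$$

**Step 2: The law of the minimizer.** The point $x(S)$ lies in the open set $\Omega=\{x:x^T\nabla F(x)<0\}$. For $x\in\Omega$, set $v=-\nabla F(x)$ and $B=\nabla^2F(x)+vv^T/x^Tv$. We claim that, for every Borel $\phi\ge0$,
$$
\mathbb E\,\phi(x(S),S)=\int_\Omega p_{l,s}(x,v)\;\mathbb E\Big[\phi\Big(x,\frac{vv^T}{x^Tv}+sY^TY\Big)\det(B+sY^TY)\Big]dx. \tag{12}
$$
It suffices to treat continuous, compactly supported $\phi$ whose support in $x$ lies in $\Omega$. The map $x\mapsto\nabla F(x)+Sx$ is a diffeomorphism of $\mathbb R^n$. Denote its inverse by $b\mapsto x_b(S)$. For a test function $\gamma$ supported near $0$,
$$
\int\gamma(b)\,\phi(x_b(S),S)\,db=\int\gamma(\nabla F(x)+Sx)\,\phi(x,S)\det(\nabla^2F(x)+S)\,dx .
$$
Take expectations and use Step 1. For almost every small $b$, this gives (12) with $x(S)$ replaced by $x_b(S)$ and $v$ replaced by $b-\nabla F(x)$. Both sides are continuous in $b$, so the identity holds at $b=0$.

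**Step 3: An auxiliary integer.** Expanding in principal minors gives
$$
\det(B+sY^TY)=\det B\sum_{I\subseteq\{1,\dots,l-1\}}s^{|I|}\det(Y_IB^{-1}Y_I^T), \tag{13}
$$
where $Y_I$ consists of the rows indexed by $I$. Let $e_k(x)$ be the $k$-th elementary symmetric polynomial of the $n-1$ eigenvalues of $P_xB^{-1}P_x$ on $x^\perp$. By Cauchy–Binet, the last determinant in (13) has mean $k!\,e_k(x)$ when $|I|=k$. Taking $\phi=1$ in (12) shows that
$$
q_{l,s}(x,k)=p_{l,s}(x,v)\,s^k\,\frac{(l-1)!}{(l-1-k)!}\,e_k(x)\det B
$$
is a probability density on $\Omega\times\{0,\dots,n-1\}$ for every $l\ge n$ and $s>0$.

Now take $(l,s)=(m,1)$. The terms of (13) are nonnegative, so (12) defines a joint law of $(x,I,Y)$ with the following properties:

- With $S=vv^T/x^Tv+Y^TY$, the pair $(x,S)$ has the law of $(x(GG^T),GG^T)$.
- With $k=|I|$, the pair $(x,k)$ has density $q_{m,1}$.
- Given $(x,I)$, the rows $Y_i$ with $i\notin I$ are independent $\mathcal N(0,P_x)$.

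We work under this law and put $N=m-k\ge m-n+1\ge101$.

**Step 4: Three moment estimates.** First, doubling the scale gives
$$
\frac{q_{m,2}}{q_{m,1}}=2^{k-(m+n-1)/2}\,e^{\zeta/4}\ge e^{\zeta/4-N}.
$$
The left side has mean one. Hence $\mathbb P(\zeta/N\ge4+4t)\le e^{-t}$ for $t\ge0$, and
$$
\|\zeta/N\|_{48}\le C. \tag{14}
$$

Second, we vary $l$. The ratio $c_l/c_{l+1}$ is the mean length of a standard Gaussian vector in $\mathbb R^l$, so it is at least $\sqrt{l/2}$. For $m-48\le l<m$ we have $l-k\ge N/2$, and thus
$$
\frac{q_{l,1}}{q_{l+1,1}}=\frac{c_l}{c_{l+1}}\cdot\frac{l-k}{l\sqrt\rho}\ge\frac{N}{\sqrt{8m\rho}} .
$$
The product of these $48$ ratios is $q_{m-48,1}/q_{m,1}$, which has mean one. Therefore
$$
\|N^2/(m\rho)\|_{24}\le8. \tag{15}
$$

Third, $B\succeq m\lambda I$ implies $(k+1)e_{k+1}\le(n-1-k)e_k/(m\lambda)$ for $0\le k\le n-1$. Let $N_*=m\sqrt\lambda/2\le m/2$. For integers $1\le j\le N_*$, the formula for $q_{m,1}$ gives
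$$
\mathbb P(N=j)\le\frac{j^2}{(m-j)\,m\lambda}\,\mathbb P(N=j+1)\le\tfrac12\,\mathbb P(N=j+1).
$$
So $\mathbb P(N=j)\le2^{j-N_*}$ for these $j$, and
$$
\mathbb EN^{-48}\le(2/N_*)^{48}+2^{1-N_*/2}\le CN_*^{-48}.
$$
Since also $N\ge m\delta$, we conclude that
$$
\|m/N\|_{48}\le\frac{C}{\delta+\sqrt\lambda}. \tag{16}
$$

**Step 5: Conclusion.** We have
$$
\Theta=\frac\zeta\rho=\frac{\zeta}{N}\cdot\frac{N^2}{m\rho}\cdot\frac mN ,
$$
so the bound on $\Theta$ follows from (14)–(16) and Hölder's inequality.

If $P_xy=0$, then $\Xi=0$. Otherwise, the $N-1$ rows outside $I$ give $(y-x)^TS(y-x)\ge|P_xy|^2Z'$, where $Z'\sim\chi^2_{N-1}$ conditionally on $(x,I)$. Hence $\Xi\le(\zeta/N)(N/Z')$, and the bound on $\Xi$ follows from (14) and Lemma 1. ∎

### A.2 Proof of Theorem 8

We have $\sigma=1$, $x_0=0$ and $\kappa=L+1\ge3$. Put $b=\max\{2/\beta,\delta\}\in(0,1]$, so that $\varepsilon b/2\le\eta\le\varepsilon b$. Also put $t_0=d+\sqrt d\in(1,2]$ and $s_\pm=(1\pm\sqrt d)^2$.

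**Step 1: The instance.** Let $\alpha$ be the measure with an atom of mass $b^2$ at $b$ and with density $b/t^2$ on $[t_0,L]$. Then $\int t^{-1}d\alpha<2b$. Choose measures $\alpha_J\to\alpha$ weakly, each having at most $J$ atoms in $[b,L]$ and satisfying $\int t^{-1}d\alpha_J\le2b$.

Let $A$ be diagonal, with the atoms of $\alpha_J$ as its nonzero eigenvalues. Choose $r$ in the range of $A$ so that the spectral measure of $A$ at $r$ is $\alpha_J$. Define
$$
f(x)=\tfrac12(x-x_*)^TA(x-x_*),\qquad x_*=A^\dagger r .
$$
Then $f(0)\le b$ and $|x_*|^2\le2f(0)/b\le\beta f(0)$, so $f\in\mathcal F_0^L(\beta)$. Since $f_W\ge0$, the initial gap of $f_W$ is at most $b$.

Let $\nu_n$ be the spectral measure of $H=A+W$ at $r$. After $k$ gradient evaluations, the iterate of a span method is $(I-p(H))H^{-1}r$ for a polynomial $p$ with $p(0)=1$ and degree at most $k$. Its relative gap is therefore at least
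$$
\frac1{2b}\int\frac{p(s)^2}{s}\,d\nu_n(s). \tag{17}
$$

**Step 2: The limiting spectral measure.** This is the usual computation for finite-rank deformations (Benaych-Georges and Nadakuditi, 2011). Fix $J$ and $\lambda>0$. By the theorem of Marchenko and Pastur (1967) and orthogonal invariance, the compression of $(W+\lambda I)^{-1}$ to the range of $A$ converges in probability to $I/\omega(\lambda)$. Here $\omega$ is the positive root of
$$
\omega^2-(\delta+\lambda)\omega-d\lambda=0 .
$$
By the Schur complement formula, the compression of $(H+\lambda I)^{-1}$ converges to $(A+\omega I)^{-1}$ on that range. Letting $J\to\infty$ slowly enough with $n$, we obtain $\nu_n\to\nu$ weakly in probability, where
$$
\int\frac{d\nu(s)}{s+\lambda}=\int\frac{d\alpha(t)}{t+\omega(\lambda)} .
$$

We bound the density $\nu'$ by Stieltjes inversion at $\lambda=-s$. For $s\in(s_-,s_+)$, we have $|\omega|^2=ds$ and $2|\operatorname{Im}\omega|=\sqrt{(s-s_-)(s_+-s)}$. Keeping only the atom of $\alpha$ gives
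$$
\nu'(s)\ge\frac{b^2\sqrt{(s-s_-)(s_+-s)}}{2\pi\,(b+\sqrt s)^2}.
$$
For $s_+<s<\kappa$, we have $\omega=-t$, where $t\in(t_0,L)$ solves $s=t+t/(t-d)$. There, $\nu'(s)=b/t^2\ge b/s^2$.

Fix $\tau\in[\delta,b]$ with $\tau>0$. For $s\ge\tau^2$, we have $s_-\le\delta^2/2\le s/2$ and $b/(b+\sqrt s)\ge\tau/(2\sqrt s)$. The two estimates therefore give, almost everywhere on $E=[\tau^2,\kappa]$,
$$
w(s):=\frac{\nu'(s)}{2bs}\ge c\,\frac{\tau^5}{b\,s^3}\,\min\{1,|s-s_+|\}. \tag{18}
$$

**Step 3: Gradient Descent.** Here $p(s)=(1-s/L_\sigma)^k$, and $L_\sigma\ge\kappa$ with probability tending to one. Restrict (17) to $(\tau^2,2\tau^2)$, where $s_+-s\ge0.9$ and $s/\kappa\le2/3$. By (18), with probability tending to one, the relative gap is at least
$$
c\,\frac\tau b\,e^{-8k\tau^2/\kappa}\qquad\text{for all }k. \tag{19}
$$

**Step 4: Span methods.** We use the classical logarithmic-integral argument of Szegő (1975). The harmonic measure of $E$ seen from $0$ has density
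$$
\varrho(s)=\frac{\tau\sqrt\kappa}{\pi s\sqrt{(s-\tau^2)(\kappa-s)}} .
$$
The Green function of $\mathbb C\setminus E$ with pole at infinity takes the value $\log\frac{\sqrt\kappa+\tau}{\sqrt\kappa-\tau}\le3\tau/\sqrt\kappa$ at $0$. Since $p(0)=1$, subharmonicity gives $\int_E\varrho\log|p|\ge-3k\tau/\sqrt\kappa$. By Jensen's inequality,
$$
\int_Ep^2w\ \ge\ e^{-6k\tau/\sqrt\kappa}\exp\Big(\int_E\varrho\log\frac w\varrho\Big).
$$
Substitute $y=\tau^2/s$. From (18),
$$
\frac w\varrho\ \ge\ c\,\frac\tau b\;y^{3/2}\,(1-y)^{1/2}\,\Big(y-\frac{\tau^2}{\kappa}\Big)^{1/2}\,\Big|y-\frac{\tau^2}{s_+}\Big| .
$$
Under $\varrho$, the variable $y$ has the arcsine law on $[\tau^2/\kappa,1]$. This interval has length at least $2/3$, hence logarithmic capacity at least $1/6$. So $\mathbb E\log|y-y_0|\ge-\log6$ for every real $y_0$. Consequently,
$$
\int_Ep^2w\ \ge\ c\,\frac\tau b\,e^{-6k\tau/\sqrt\kappa}. \tag{20}
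$$
For fixed $k$, the polynomials form a finite-dimensional space. Weak convergence thus transfers (20) to (17), with a smaller $c$, simultaneously for all admissible $p$ and with probability tending to one.

**Step 5: Choice of $\tau$.** Let $c_1\le1$ be a constant valid in both lower bounds on the relative gap. Take $\varepsilon_0=c_1/2$ and $\tau=\max\{\delta,2\varepsilon b/c_1\}\in[\delta,b]$. Then $\tau\le C(\delta+\eta)$ and
$$
\ell:=\log\frac{c_1\tau}{b\varepsilon}\ \ge\ \log\max\Big\{2,\frac{c_1\delta}{2\eta}\Big\}\ \ge\ c\log(2+\delta/\eta).
$$
By (19), the relative gap of Gradient Descent exceeds $\varepsilon$ for $k<\kappa\ell/(8\tau^2)$. By (20), that of every span method exceeds $\varepsilon$ for $k<\sqrt\kappa\,\ell/(6\tau)$. These are the stated bounds. ∎
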